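# SECOND EPI-DERIVATIVES OF INTEGRAL FUNCTIONALS WITH NONSMOOTH STATE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the second epi-derivative on $H^1[0,T]$ of $\int f(t,x(t))\,dt$, where $f(t,\cdot)$ is a finite fully amenable function plus the indicator of inequality constraints satisfying the Mangasarian–Fromovitz condition. Near each time we assume either that the data along the arc and the multiplier are analytic from each side, or that the kinks have a fixed polyhedral geometry in a Lipschitz frame and Lipschitz switching functions with one-sided derivatives. The answer is the integral of the pointwise second epi-derivatives plus explicit point terms. It gives no-gap optimality conditions for linear control systems whose nonsmooth state terms have order one, under a strengthened Legendre condition. Twice epi-differentiability can fail for $C^\infty$ data. At higher order it can fail even at the solution of a strongly convex, piecewise linear-quadratic problem with constant coefficients.

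## 1. INTRODUCTION

Rockafellar [14] proved that a function on $\mathbb R^n$ is twice epi-differentiable wherever it is *fully amenable*. This means that it is locally the composition of a convex piecewise linear-quadratic function with a $C^2$ map, subject to a constraint qualification. Maxima of smooth functions, exact penalties and indicators of smooth constraint systems are all of this kind.

Do [7], Levy [10], and Loewen and Zheng [11] extended the theory to integral functionals on Lebesgue spaces. Under convexity or a growth condition, the second epi-derivative there is the integral of the pointwise ones. In the control problems of [11], however, the integrand is $C^2$ in the state, and the formula depends on this. For $\int_{-1}^1|x(t)|\,dt$ on $H^1$, at the arc $x(t)=t$, the pointwise second epi-derivatives vanish almost everywhere. Yet the second difference quotients in the direction $y$ tend to $2y(0)^2$.

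We find the formula that takes its place for

$$\mathcal I(x)=\int_0^T f(t,x(t))\,dt,\qquad x\in H^1([0,T];\mathbb R^n).$$

Here $f(t,\cdot)$ is a finite fully amenable function plus the indicator of qualified inequality constraints. We require one of two conditions near each time.

- The first is one-sided analyticity of the data along the arc and of the multiplier. It permits any degeneracy of the kinks.
- The second asks for a fixed polyhedral geometry in a moving frame, and for Lipschitz switching functions with one-sided derivatives. It permits an arbitrary set of contact times.

Neither condition requires linear independence, strict complementarity or transversal crossings. We show that $\mathcal I$ is then twice epi-differentiable in Mosco's sense, and that the pointwise formula must be corrected by a sum of point terms. In the analytic case each point term is itself a finite sum, with contributions from the time scales $h,h^{1/2},h^{1/3},\dots$ of a perturbation of size $h$.

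For linear control systems in which the nonsmooth state terms have order one, we obtain a second-order necessary condition. Under a strengthened Legendre condition, its strict form characterizes quadratic growth. We also show that Rockafellar's theorem has no unrestricted analogue in optimal control. It fails at the solution of a convex piecewise linear-quadratic problem with constant coefficients, and that solution is not directionally differentiable in the boundary data.

Section 2 collects the finite-dimensional tools and Section 3 contains the main theorems. Sections 4 and 5 treat Bolza functionals and control problems.

## 2. BACKGROUND MATERIAL

Gradients are row vectors, $\Psi_S$ is the indicator of $S$, and $a_+=\max\{a,0\}$. Let $g$ be an extended-real-valued function on a Hilbert space, finite at $x$, and let $w$ be a continuous linear functional. Put

$$g_{x,w,h}(y)=\frac{g(x+hy)-g(x)-h\langle w,y\rangle}{h^2/2}.$$

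We call $g$ *twice epi-differentiable* at $x$ relative to $w$, with second epi-derivative $g''_{x,w}$, if $g''_{x,w}(0)>-\infty$ and the following hold for each $y$ along each sequence $h\downarrow0$:

(i) $\liminf g_{x,w,h}(y_h)\ge g''_{x,w}(y)$ whenever $y_h\to y$;

(ii) $\limsup g_{x,w,h}(y_h)\le g''_{x,w}(y)$ for some *recovery sequence* $y_h\to y$.

We add "in Mosco's sense" if (i) holds for weakly convergent sequences too. By a diagonal argument, the pairs $(y,\alpha)$ such that $\limsup g_{x,w,h}(y_h)\le\alpha$ for some $y_h\to y$ form a closed set. So (ii) can be proved by approximation.

Now let $g=\sigma\circ F+\Psi_S$ on $\mathbb R^n$, where $\sigma$ is finite, convex and piecewise linear-quadratic, $S=\{x:G(x)\le0\}$, and $F,G$ are $C^2$ maps. The constraint qualification at $x\in S$ is

(CQ) some vector $d$ satisfies $G_j'(x)d<0$ for every active index $j$.

Under (CQ) we have $\partial g(x)=\partial\sigma(F(x))F'(x)+N_S(x)$, where the normal cone $N_S(x)$ is generated by the active gradients. The following result is from [14]; see also [15, 13.14, 13.63, 13.67].

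**Theorem 1.** *Assume (CQ) and let $w\in\partial g(x)$. Then $g$ is twice epi-differentiable at $x$ relative to $w$. The domain of $g''_{x,w}$ is the polyhedral cone*

$$K=\{v:\ G_j'(x)v\le0\text{ for active }j,\quad \sigma'(F(x);F'(x)v)=wv\}.$$

*On $K$ it is continuous and equals*

$$\sigma''_{F(x)}(F'(x)v)+\max_{\gamma,\eta}\,v^T(\gamma F+\eta G)''(x)v.$$

*Here $\sigma''$ is the one-sided second directional derivative. The maximum is over $\gamma\in\partial\sigma(F(x))$ and $\eta\ge0$ with $\eta G(x)=0$ and $\gamma F'(x)+\eta G'(x)=w$. Moreover, for $v\in K$,*

$$g''_{x,w}(v)=\inf_{r\in R(v)}\ \lim_{h\downarrow0}g_{x,w,h}(v+hr),\tag{1}$$

*where $R(v)$ consists of all $r$ such that $G_j'(x)r+\frac12v^TG_j''(x)v<0$ whenever $G_j(x)=0=G_j'(x)v$.*

We also need an elementary fact about moving polyhedra.

**Lemma 2.** *For small $t>0$, let $P(t)=\{v:A(t)v\le b(t)\}$ contain $0$, where the entries of $A$ and $b$ are meromorphic at $t=0$. Then $P(t)$ converges as $t\downarrow0$ to a set $P$ which meets each cube centred at $0$ in a polytope. Each point of $P$ equals $v(0)$ for some curve $v$, analytic at $0$, with $v(t)\in P(t)$ for small $t>0$.*

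*Proof.* Let $v_0$ be a limit of points of $P(t_i)$, where $t_i\downarrow0$. The point of $P(t_i)$ nearest to $v_0$ is the projection of $v_0$ onto the affine set defined by some linearly independent rows, taken as equations. Along a subsequence these rows are the same.

By Cramer's rule this projection is a meromorphic function $v(t)$. It tends to $v_0$ along the subsequence, so it is analytic at $0$. A real meromorphic function has constant sign for small $t>0$, so $v(t)\in P(t)$ for all such $t$. In particular the outer and inner limits of $P(t)$ agree.

Let $Q$ be a cube centred at $0$. Since $0\in P(t)$, convexity gives $P(t)\cap Q\to P\cap Q$. These polytopes have a bounded number of vertices, so their limit is a polytope. $\square$

## 3. EPI-DERIVATIVES OF INTEGRAL FUNCTIONALS

We study $\mathcal I$ on $H^1=H^1([0,T];\mathbb R^n)$, with

$$f(t,x)=\sigma(F(t,x))+\Psi_{S(t)}(x),\qquad S(t)=\{x:G(t,x)\le0\}.$$

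The function $\sigma$ is as in Section 2. The maps $F,G$ and their first two derivatives in $x$, denoted by primes, are continuous in $(t,x)$. Fix $\bar x\in H^1$ such that $\bar x(t)\in S(t)$ satisfies (CQ) for every $t$. Fix also a *multiplier*, by which we mean a measure

$$d\mu=w(t)\,dt+\nu(t)\,d\lambda.$$

Here $w$ is integrable with $w(t)\in\partial f(t,\bar x(t))$, the measure $\lambda$ is finite, nonnegative and singular, and $\nu(t)$ is a unit vector in $N_{S(t)}(\bar x(t))$ for $\lambda$-almost all $t$.

Write $f_{t,h}$ and $f''_t$ for the second difference quotient and second epi-derivative of $f(t,\cdot)$ at $\bar x(t)$ relative to $w(t)$. Put $K(t)=\operatorname{dom}f''_t$. Write $\Psi_{t,h}$ and $\Psi''_t$ for the corresponding objects for $\Psi_{S(t)}$ relative to $\nu(t)$. An arc that is feasible almost everywhere is feasible everywhere, so the second difference quotient of $\mathcal I$ at $\bar x$ relative to $\mu$ is

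$$\mathcal I_h(y)=\int f_{t,h}(y(t))\,dt+\int\Psi_{t,h}(y(t))\,d\lambda.$$

Call $y\in H^1$ *critical* if $y(t)\in K(t)$ a.e. and $y(t)\in\operatorname{dom}\Psi''_t$ $\lambda$-a.e. The cost that concentrates at a time $\tau$ is measured by

$$\Theta_\tau(v)=\sup_{\epsilon>0}\ \liminf_{\delta\downarrow0}\ \liminf_{h\downarrow0}\int_{|t-\tau|<\delta}\ \inf_{|v'-v|\le\epsilon}f_{t,h}(v')\,dt.\tag{2}$$

Here and below, only one side of $\tau$ is considered when $\tau$ is $0$ or $T$.

We call $\tau$ **analytic** if the following holds on an open interval adjoining $\tau$ on each side. The measure $\lambda$ vanishes there, and $w(t)$ and the values of $F,F',G,G'$ at $(t,\bar x(t))$ agree with functions analytic at $\tau$. These functions may differ on the two sides, and $\lambda$ may have an atom at $\tau$.

We call $\tau$ **rigid** if three conditions hold.

1. Near $(\tau,\bar x(\tau))$ we have $\sigma(F)=f_0+\max_{1\le i\le l}f_i$, with $f_1,\dots,f_l$ equal at that point. The functions $f_0,\dots,f_l$ and their gradients in $x$ are continuous, and the gradients are Lipschitz in $x$ uniformly in $t$.
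2. Along $\bar x$ near $\tau$, the switching functions $f_i-f_1$, $1\le i\le l$, are Lipschitz in $t$ and have one-sided derivatives at every point.
3. There is an invertible Lipschitz matrix function $\Lambda(t)$ such that $(f_i'-f_1')\Lambda$ and $G_j'\Lambda$ are constant along $\bar x$ near $\tau$, for $1\le i\le l$ and all $j$ active at $\tau$.

Condition 3 holds if these gradients are constant, whatever their linear relations. It also holds if the vectors $f_i'-f_1'$, $i\ge2$, and the active $G_j'$ are linearly independent and Lipschitz in $t$.

Theorem 3 gives the second epi-derivative, and Theorem 4 evaluates its point terms.

**Theorem 3.** *Suppose every time in $[0,T]$ is analytic or rigid. Then $\mathcal I$ is twice epi-differentiable at $\bar x$ relative to $\mu$, in Mosco's sense. Its second epi-derivative is*

$$\mathcal I''(y)=\int f''_t(y(t))\,dt+\int\Psi''_t(y(t))\,d\lambda+\sum_{\tau\in[0,T]}\Theta_\tau(y(\tau)),\tag{3}$$

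*where each $\Theta_\tau$ is nonnegative. If $y$ vanishes at an endpoint where no constraint is active, the recovery sequence can be chosen to vanish there too.*

**Theorem 4.** *Let $y$ be critical and put $v=y(\tau)$.*

(a) *If $\tau$ is analytic, then the epi-limits*

$$\phi_k^\pm=\operatorname*{epi-lim}_{\theta\downarrow0}\ \theta\,f_{\tau\pm\theta,\ \theta^k},\qquad k=1,2,\dots,$$

*exist, and*

$$\Theta_\tau(v)=\sum_\pm\sum_{k\ge1}\frac1k\int_0^\infty\phi_k^\pm(\rho v)\,\frac{d\rho}{\rho^3}.\tag{4}$$

*Only finitely many terms are nonzero.*

(b) *Suppose $\tau$ is rigid. For $1\le i\le l$, let $s_i(t)$ be the value of $\max_{k\ge1} f_k-f_i$ at $(t,\bar x(t))$, and put*

$$a_i=f_i'(\tau,\bar x(\tau)),\qquad \dot s_i^\pm=\lim_{\theta\downarrow0}\frac{s_i(\tau\pm\theta)}\theta,\qquad \pi^\pm(v)=\max\{a_iv:\dot s_i^\pm=0\}.$$

*Consider the following two conditions.*

- *We have $G_j'(\tau,\bar x(\tau))v\le0$ for all $j$ active at $\tau$.*
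- *On each side of $\tau$, at every time $t$ close enough to $\tau$, some index attaining the maximum $\pi^\pm(v)$ has $s_i(t)=0$.*

*If both hold, then*

$$\Theta_\tau(v)=\sum_\pm2\int_0^\infty\Big[\max_i\{a_iv-\theta\dot s_i^\pm\}-\pi^\pm(v)\Big]\,d\theta.\tag{5}$$

*Otherwise $\Theta_\tau(v)=+\infty$.*

Both proofs use a convex polyhedral model of $f$. There are finitely many continuous functions $a_i(t)$ and $s_i(t)\ge0$ such that, for small $Y$,

$$\Big|\sigma(F(t,\bar x(t)+Y))-\sigma(F(t,\bar x(t)))-\max_i\{a_i(t)Y-s_i(t)\}\Big|\le C|Y|^2.\tag{6}$$

To construct them, let $P_i$ be the full-dimensional polyhedral cells on which $\sigma$ equals a quadratic $q_i$. Let $z_i(t)$ be the projection of $z(t)=F(t,\bar x(t))$ onto $P_i$. The tangent affine function of $q_i$ at $z_i(t)$ lies below $\sigma$. If $z(t)+Z\in P_i$, this affine function differs from $\sigma$ at that point by $O(|Z|^2)$, because $|z(t)+Z-z_i(t)|\le|Z|$. Taking the maximum over $i$, with $Z=F'(t,\bar x(t))Y$, gives (6).

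Projections onto polyhedra are piecewise affine, so $a_i$ and $s_i$ are analytic from each side at an analytic time. Near a rigid time, the representation $f_0+\max f_i$ gives a second family satisfying (6).

Put $b_j(t)=G_j'(t,\bar x(t))$ and $c_j(t)=-G_j(t,\bar x(t))$, and define

$$\psi_t(Y)=\begin{cases}\max_i\{a_i(t)Y-s_i(t)\}-w(t)Y&\text{if }b_j(t)Y\le c_j(t)\text{ for all }j,\\+\infty&\text{otherwise.}\end{cases}$$

Let $\psi_{t,h}(v)=2\psi_t(hv)/h^2$. The function $\psi_t$ is convex and nonnegative, and $v\in K(t)$ exactly when $\psi_t(hv)=0$ for small $h$.

By (CQ) and a partition of unity, there are a smooth function $d$ and a number $c_0>0$ such that $b_j(t)d(t)\le-1$ whenever $c_j(t)\le c_0$. A displacement of order $h^2$ along $d$ therefore compensates for linearizing the constraints. Hence, for $v$ in a bounded set, there are constants $\kappa,C$ such that for small $h$

$$\begin{aligned}\psi_{t,h}(v+h\kappa d(t))&\le f_{t,h}(v)+C(1+|w(t)|),\\ f_{t,h}(v+h\kappa d(t))&\le\psi_{t,h}(v)+C(1+|w(t)|).\end{aligned}\tag{7}$$

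So we may replace $f_{t,h}$ by $\psi_{t,h}$ in (2), using any family that satisfies (6). In particular $\Theta_\tau\ge0$. On bounded sets we also get

$$f_{t,h}\ge-C(1+|w(t)|),\qquad |f''_t|\le C(1+|w(t)|)\ \text{ on }K(t).\tag{8}$$

Taking $\sigma=0$ gives the same bounds, with a constant right side, for $\Psi_{t,h}$ and $\Psi''_t$.

The main step is to construct recovery sequences for the model locally in time. We do this while proving Theorem 4.

**Lemma 5.** *Let $y$ be critical, with $\Theta_t(y(t))<\infty$ for all $t$. Each analytic or rigid time $\tau$ has a compact interval neighbourhood $N$ in $[0,T]$ with the following property. For every $\epsilon>0$ there are $\tilde y,y_h\in H^1(N)$ such that:*

(a) *$\tilde y$ is critical on $N$ and $\|\tilde y-y\|_{H^1(N)}<\epsilon$;*

(b) *$y_h\to\tilde y$ in $H^1(N)$, $y_h=\tilde y$ $\lambda$-a.e., and for each $t$ we have $y_h(t)=\tilde y(t)$ when $h$ is small;*

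(c) *for small $h$, we have $hb_jy_h\le c_j$ on $N$ for all $j$;*

(d) *for every continuous $\chi:N\to[0,1]$,*

$$\limsup_{h\downarrow0}\int_N\chi(t)\,\psi_{t,h}(y_h(t))\,dt\le\sum_{t\in N}\chi(t)\Theta_t(y(t))+\epsilon.$$

*If $y(\tau)=0$, then $y_h(\tau)=0$.*

*Proof of Theorem 4(a), and of Lemma 5 at an analytic time.* Move $\tau$ to $0$ and consider $t>0$. The other side is treated in the same way, and both constructions take the value $v=y(0)$ at $0$. Choose $\delta_0$ so that on $(0,\delta_0]$ the data are analytic and each $s_i$ and $c_j$ is either identically zero or positive.

*Step 1: the lower bound.* The epigraph of $\phi_{k,t}:=t\psi_{t,t^k}$ satisfies the hypothesis of Lemma 2. Thus $\phi_{k,t}$ epi-converges to a convex function $\phi_k\ge0$. By (7), so does $tf_{t,t^k}$. For $\rho=h/t^k$ we have

$$\psi_{t,h}(v')=\frac{\phi_{k,t}(\rho v')}{t\rho^2},\qquad \frac{dt}t=-\frac{d\rho}{k\rho}.\tag{9}$$

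Fix $M>1$ and finitely many values of $k$. The windows $\{t:1/M\le h/t^k\le M\}$ are disjoint for small $h$, and they shrink to $0$. In each window, change variables by (9) and use Fatou's lemma. The lower limit of its contribution to (2) is at least

$$\frac1k\int_{1/M}^M\ \inf_{|v'-v|\le\epsilon}\phi_k(\rho v')\,\frac{d\rho}{\rho^3}.$$

Letting $\epsilon\downarrow0$ and $M\to\infty$ proves "$\ge$" in (4).

*Step 2: an analytic critical arc.* On $(0,\delta_0]$ the cone $K(t)$ is defined by a fixed list of analytic linear inequalities. By continuity $y(t)\in K(t)$ throughout this interval. Lemma 2 gives an analytic $\hat y$ with $\hat y(0)=v$ and $\hat y(t)\in K(t)$ for small $t>0$.

The nonzero $s_i$ and $c_j$ vanish to finite order at most. Hence there is $m\ge2$ such that $\psi_t(t^{m-1}\hat y(t))=0$ for small $t$. It follows that $\phi_k(\rho v)=0$ for all $k\ge m$ and $\rho>0$.

Let $\tilde y=\omega\hat y+(1-\omega)y$, where $\omega$ equals $1$ on $[0,\delta]$, vanishes beyond $2\delta$, and is affine in between. This arc is critical by convexity. Since $\hat y(0)=y(0)$, its $H^1$ distance from $y$ is at most $C\|\dot{\hat y}-\dot y\|_{L^2(0,2\delta)}$. So (a) holds for small $\delta$.

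*Step 3: interpolation between scales.* Assume now that the right side of (4) is finite. Each function $\rho\mapsto\phi_k(\rho v)$ is convex and nondecreasing, hence finite. By Lemma 2 it has finitely many affine pieces on each bounded interval. Convergence of the integrals then gives $\rho_0>0$ with $\phi_k(\rho_0v)=0$ for all $k$. It also gives $\phi_k(Mv)=o(M^2)$ as $M\to\infty$.

Fix $M>\rho_0$. For each $k<m$, take as *nodes* the functions $\rho t^k$, where $\rho$ is $\rho_0$, $M$, or a breakpoint of $\rho\mapsto\phi_k(\rho v)$ between them. Add the node $Mt^m$. For small $t$ the nodes are ordered:

$$Mt^m=h_0(t)<h_1(t)<\dots<h_p(t)=Mt.$$

For each node $h_i=\rho t^k$, Lemma 2 gives an analytic curve $y^i$ with $y^i(0)=v$ and

$$2\psi_t\big(h_i(t)y^i(t)\big)\le t^{2k-1}\big(\phi_k(\rho v)+O(t)\big).\tag{10}$$

We take $y^0=\hat y$. At the nodes $\rho_0t^k$ we choose the curves independently of $M$.

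At the last node we take $y^p(t)=v+\kappa t\,d(0)$ with $\kappa$ large. To see that this is allowed, let $j$ be active at $0$. Finiteness of $\phi_1(\rho v)$ for all $\rho$ forces $b_j(0)v\le0$, so $b_j(t)y^p(t)\le0$ for small $t$. Also, the maximum term in $\phi_{1,t}$ converges with error $O(t)$, uniformly on bounded sets. This proves (10) for $y^p$.

Define $y_h(t)=\tilde y(t)$ when $h\le h_0(t)$, and $y_h(t)=y^p(t)$ when $h\ge h_p(t)$. When $h=\alpha h_i(t)+(1-\alpha)h_{i+1}(t)$ with $0\le\alpha\le1$, define

$$h\,y_h(t)=\alpha h_i(t)y^i(t)+(1-\alpha)h_{i+1}(t)y^{i+1}(t).\tag{11}$$

Equivalently, $y_h=\beta y^i+(1-\beta)y^{i+1}$, where

$$\beta=\frac{h_i/h-q}{1-q},\qquad q=\frac{h_i}{h_{i+1}}.$$

Both $h_i/h\le1$ and $q$ are monomials in $t$, and $q$ stays away from $1$. Hence $|\dot\beta|\le C/t$. Since $y^i-y^{i+1}=O(t)$, the arcs $y_h$ are Lipschitz on $[0,(h/M)^{1/m}]$ uniformly in $h$. They equal $\tilde y$ beyond this interval, which proves (b).

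*Step 4: the cost.* For small $h$ we have $\psi_{t,h}(y_h)=0$ wherever $h\le h_0(t)$. Near $0$ this follows from the choice of $m$. Away from $0$ it holds because $\tilde y$ is critical and the nonzero slacks are bounded below.

Where $h\ge Mt$ we have $\psi_{t,h}(y_h)\le C/h$, so this region contributes at most $C/M$.

Between nodes with the same exponent $k$, convexity and (10), (11) give $\phi_{k,t}(\rho y_h)\le\phi_k(\rho v)+O(t)$, with $\rho=h/t^k$. By (9), these regions contribute at most the $k$th term of (4), plus $o(1)$.

It remains to consider the gaps $Mt^{k+1}\le h\le\rho_0t^k$. There $1-\alpha\le h/(\rho_0t^k)$. Since $\phi_k(\rho_0v)=0$, convexity and (10) give

$$\psi_{t,h}(y_h)\le h^{-2}t^{2k+1}\big(\phi_{k+1}(Mv)+O(t)\big)+Ch^{-1}t^k,$$

with $C$ independent of $M$. Integration over $t^{k+1}\le h/M$ bounds the contribution of the gap by

$$M^{-2}\phi_{k+1}(Mv)+C/M+o(1).$$

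All the values of $\psi_{t,h}(y_h)$ are finite, so (c) holds. The errors tend to zero as $M\to\infty$, and the cost concentrates at $0$. This proves "$\le$" in (4), and also (d). $\square$

*Proof of Theorem 4(b), and of Lemma 5 at a rigid time.* Work on a small neighbourhood $N$, discard the constraints inactive at the given time, and use the model given by $f_0+\max f_i$. Multiplication by $\Lambda$ is an isomorphism of $H^1(N)$. After this change of variables, and after absorbing a common linear term into $w$, we may assume that all $a_i$ and $b_j$ are constant.

Let $I(t)=\{i:s_i(t)=0\}$. The vector $w(t)$ is a convex combination of the active $a_i$ plus a nonnegative combination of the active $b_j$. Therefore

$$\psi_t(Y)\ge\max_i\{a_iY-s_i(t)\}-\max_{i\in I(t)}a_iY.\tag{12}$$

Equality holds if $Y\in K(t)$ and $\psi_t(Y)$ is finite.

*Step 1: the lower bound.* Let $\tau$ be any time in $N$ and let $v=y(\tau)$. Indices inactive at $\tau$ play no part near $\tau$, and we omit them in local calculations. If $b_jv>0$ for an active $j$, the integrand in (2) is infinite near $\tau$ for small $\epsilon$. So $\Theta_\tau(v)=\infty$.

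Consider the right side of $\tau$. Let $I^+=\{i:\dot s_i^+=0\}$, so that $I(t)\subset I^+$ for $t>\tau$ close to $\tau$. Let $I^*$ be the set of indices in $I^+$ attaining $\pi^+(v)$, and put $s^*=\min_{i\in I^*}s_i$. The second condition of Theorem 4(b) says that $s^*$ vanishes on a right neighbourhood of $\tau$.

Suppose it does not. Where $s^*(t)>0$ we have $I(t)\subset I^+\setminus I^*$. By (12), there is $\gamma>0$ such that $\psi_t(hv')\ge2\gamma h-s^*(t)$ at such times, for all $v'$ close to $v$. The integral in (2), written for $\psi_{t,h}$, is then at least

$$\frac{2\gamma}h\operatorname{meas}\{t\in(\tau,\tau+\delta):0<s^*(t)<\gamma h\}.$$

Since $s^*$ is Lipschitz, each component of $\{s^*>0\}$ in $(\tau,\tau+\delta)$ contributes at least a fixed positive amount as $h\downarrow0$. If there are infinitely many components, the expression tends to infinity. Otherwise one component starts at $\tau$, and the expression tends to infinity because $s^*(t)=o(t-\tau)$. Thus $\Theta_\tau(v)=\infty$ whenever either condition fails.

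Denote the right side of (5) by $\vartheta_\tau(v)$. In (12), bound the last maximum by $\pi^\pm(Y)$ and substitute $t=\tau\pm h\theta$. Fatou's lemma, on bounded ranges of $\theta$, gives $\Theta_\tau(v)\ge\vartheta_\tau(v)$.

*Step 2: truncation.* Let $\mathcal L$ consist of the forms $\pm(a_i-a_{i'})$ and $\pm b_j$, for all the indices in use on $N$. Write $v'\preceq v$ if $\ell v\le0$ implies $\ell v'\le0$ for every $\ell\in\mathcal L$. The representations of $w(t)$ and $\nu(t)$ by active gradients show that $K(t)$ and $\operatorname{dom}\Psi''_t$ are defined by inequalities $\ell v\le0$ with $\ell\in\mathcal L$. If either cone contains $v$, it therefore contains every $v'\preceq v$.

Subdivide $\mathbb R^n$ into finitely many simplicial cones, meeting face to face, on none of which a form in $\mathcal L$ changes sign. Let $e_p$ generate their edges. Each $v$ has a representation $v=\sum_p\beta_p(v)e_p$ using the generators of the smallest cone containing it. The functions $\beta_p\ge0$ are Lipschitz, and $\beta_p(v)>0$ implies $e_p\preceq v$. Put

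$$y_h=\tilde y=\sum_p\big(\beta_p(y)-\delta\big)_+e_p.$$

Then $\tilde y\to y$ in $H^1(N)$ as $\delta\downarrow0$, and

$$(\ell\tilde y(t))_+\le(\ell y(t))_+\qquad(\ell\in\mathcal L).\tag{13}$$

In particular $\tilde y$ is critical, and (a) and (b) hold. By continuity of the $\beta_p$, each $\tau$ also has a neighbourhood on which $\tilde y(t)\preceq y(\tau)$.

*Step 3: the cost.* Suppose both conditions of Theorem 4(b) hold at $\tau$. The first gives (c) near $\tau$. For $t>\tau$ close to $\tau$, the second supplies an index $i^*\in I(t)\cap I^*$. Since $\tilde y(t)\preceq y(\tau)$, this index also attains $\pi^+(\tilde y(t))$. For almost all such $t$, the equality case of (12) gives

$$\psi_t(h\tilde y(t))=\max_i\{ha_i\tilde y(t)-s_i(t)\}-h\pi^+(\tilde y(t)).$$

Only indices outside $I^+$ can make this positive, so it vanishes unless $t-\tau\le Ch$. The same holds on the left. Substituting $t=\tau\pm h\theta$ shows that near $\tau$ the measures $\psi_{t,h}(\tilde y(t))\,dt$ converge to a mass $\vartheta_\tau(\tilde y(\tau))$ at $\tau$.

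For $i^*\in I^*$, the integrand for the right side in (5) equals

$$\max_i\big\{((a_i-a_{i^*})v)_+-\theta\dot s_i^+\big\}.$$

The same expression is valid with $\tilde y(\tau)$ in place of $v$. By (13), $\vartheta_\tau(\tilde y(\tau))\le\vartheta_\tau(v)$. Letting $\delta\downarrow0$ gives $\Theta_\tau(v)\le\vartheta_\tau(v)$, which proves Theorem 4(b).

Under the hypothesis of Lemma 5, this argument applies at every time in $N$. Compactness gives (c) and (d) for the present model. The values of $\psi_{t,h}(\tilde y(t))$ for two models differ by a bounded amount, by (6), and both vanish for small $h$ at almost every $t$. So (d) holds for the original model as well. $\square$

*Proof of Theorem 3.* Let $y_h\rightharpoonup y$ in $H^1$, so that $y_h\to y$ uniformly. Choose finitely many times and surround them by disjoint intervals of radius $\delta$. On these intervals, bound $f_{t,h}(y_h(t))$ below by the infimum in (2). Outside them, and in the integral with respect to $\lambda$, apply Theorem 1 and Fatou's lemma, which (8) permits. Let $\delta\downarrow0$, then $\epsilon\downarrow0$, and enlarge the finite set. This proves (i), with the value (3).

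For (ii), suppose (3) is finite, so that $y$ is critical. Cover $[0,T]$ by finitely many of the neighbourhoods in Lemma 5. Fix a subordinate smooth partition of unity, in which each endpoint is covered only by its own neighbourhood. Use it to combine the local arcs. By convexity, for every $\epsilon>0$ we obtain arcs $\tilde y,y_h$ satisfying (a)–(c) on $[0,T]$ and

$$\limsup_{h\downarrow0}\int\psi_{t,h}(y_h(t))\,dt\le\sum_\tau\Theta_\tau(y(\tau))+\epsilon.\tag{14}$$

We now restore the curvature of $f$ by a second-order correction. Let $R(t)$ be the set in (1) for $G(t,\cdot)$, the point $\bar x(t)$ and the direction $\tilde y(t)$. It is convex, its graph is open, and it contains $r_0(t)=\kappa d(t)$ for large $\kappa$. Let $r$ be any smooth selection of $R$.

The arc $\bar x+hy_h+h^2r$ is feasible for small $h$. Indeed, the value of $G_j$ along it is

$$(-c_j+hb_jy_h)+h^2\big(b_jr+\tfrac12y_h^TG_j''y_h\big)+o(h^2),$$

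uniformly in $t$. Suppose this is positive at times $t_h\to\tau$. Then $c_j(\tau)=0$. By (c) the first bracket is nonpositive, so the limit of the second is nonnegative. Since $r(\tau)\in R(\tau)$, we must have $b_j(\tau)\tilde y(\tau)\ne0$, and (c) makes this number negative. The term $hb_jy_h$ then makes the whole expression negative, a contradiction.

By (6), the difference $f_{t,h}(y_h+hr)-\psi_{t,h}(y_h)$ is bounded in absolute value by $C(1+|w|)$. By (a) and (b), it converges almost everywhere to $q_t(r(t))$, where

$$q_t(r)=\lim_{h\downarrow0}f_{t,h}(\tilde y(t)+hr).$$

Also $\Psi_{t,h}(y_h+hr)=-2\nu r$ holds $\lambda$-a.e. On a Lebesgue null set carrying $\lambda$, redefine $q_t(r)=-2\nu(t)r$, and put $dm=dt+d\lambda$. Then (14) gives

$$\limsup_{h\downarrow0}\mathcal I_h(y_h+hr)\le\int q_t(r(t))\,dm+\sum_\tau\Theta_\tau(y(\tau))+\epsilon.\tag{15}$$

It remains to choose $r$. Enumerate the rational vectors as $r_1,r_2,\dots$, and put $O_p=\{t:r_p\in R(t)\}$. These sets are open, and $O_0=[0,T]$. The function $q_t$ is continuous on $R(t)$. By (1), the quantities

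$$\min\{q_t(r_p):0\le p\le P,\ t\in O_p\}$$

decrease as $P\to\infty$ to $f''_t(\tilde y(t))$ a.e., and to $\Psi''_t(\tilde y(t))$ $\lambda$-a.e. Fix a large $P$ and partition $[0,T]$ into measurable sets $E_p\subset O_p$ on which $r_p$ attains the minimum.

Choose compact subsets of the $E_p$ carrying nearly all of $m$. Take a smooth partition of unity $\chi_p$, subordinate to the $O_p$, with $\chi_p=1$ on the $p$th compact set. Then $r=\sum\chi_pr_p$ is a smooth selection of $R$. Outside the compact sets $|q_t(r(t))|$ has an integrable bound independent of their choice. So we can arrange that

$$\int q_t(r(t))\,dm\le\int f''_t(\tilde y)\,dt+\int\Psi''_t(\tilde y)\,d\lambda+\epsilon.$$

Finally let $\epsilon\downarrow0$. The critical arcs $\tilde y$ tend to $y$ in $H^1$. The last two integrals converge to those in (3), by (8) and the continuity in Theorem 1. Thus (15) and a diagonal argument prove (ii).

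If $y$ vanishes at an endpoint, so does $y_h$. If no constraint is active there, then $R(t)=\mathbb R^n$ and $\lambda=0$ nearby. We can therefore cut $r$ off near that endpoint at arbitrarily small cost. $\square$

**Examples.** For $f=|x|$, formula (5) gives $2v^2/|\dot{\bar x}(\tau)|$ at a simple interior zero of a $C^1$ arc. To see a slower scale, take

$$f(t,x)=2|x_1-tx_2|+(x_1-t^3)_+\quad\text{on }[0,1],\qquad \bar x=0,\quad\mu=0.$$

The critical arcs are those with $y_1=ty_2$, and $f''_t$ vanishes on them. At $\tau=0$ we find $\phi_2(0,v_2)=2(v_2-1)_+$, while the other $\phi_k$ vanish at $(0,v_2)$. Hence $\mathcal I''(y)=\frac12(y_2(0))_+^2$ for critical $y$.

Analyticity cannot be replaced by $C^\infty$ smoothness, even at a single time. Let $b(t)=e^{-1/t}$ and $a=(2+\sin\log b)\dot b$, and take $f(t,x)=(a(t)(x-b(t)))_+$ on $[0,1]$, with $\bar x=0$ and $\mu=0$. For a small constant arc $h>0$,

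$$\mathcal I(h)=\int_0^h(h-b)(2+\sin\log b)\,db.$$

So $\mathcal I_h(1)$ is a nonconstant periodic function of $\log h$. Whenever $y_h\to1$ uniformly, we have $\mathcal I_h(y_h)-\mathcal I_h(1)\to0$. Thus $\mathcal I$ is not twice epi-differentiable.

**Comparison to other work.** No point terms occur in [7, 10, 11], because a direction in $L^2$ can be changed on a short interval at negligible cost. In $H^1$ its value at a point is essentially fixed, while Lipschitz corrections vanishing at that point remain free. Formula (4) records the best use of these corrections.

The closest work is that of Christof and Meyer [4]. They treat scalar integrands with a kink on $H_0^1(\Omega)$, under structural assumptions when $\Omega$ has several dimensions, and obtain a curvature term carried by a level set. The term $2v^2/|\dot{\bar x}|$ above is its one-dimensional form. Related terms appear in Clason, Nhu and Rösch [6]. Our truncation is a vector version of the device used for obstacle constraints by Mignot [12] and Haraux [8]. We know of no earlier formula for general interacting kinks, and of no earlier occurrence of the hierarchy (4).

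Kawasaki [9] showed that nearly active constraints can produce additional second-order terms. For smooth costs, Bonnans and Hermant [3] obtain no-gap conditions with state constraints of any order, assuming linear independence and finitely many junctions. Agrachev and Motta [1] treat finitely many regular switchings of the control, again with smooth state dependence. These works allow nonlinear dynamics, and our results do not contain theirs.

## 4. BOLZA FUNCTIONALS

We now add a nonsmooth state term to the control functional of [11]. For $u\in L^2$, let

$$\mathcal J(u)=\int_0^T\big[L(t,x,u)+f(t,Dx)+\Psi_{U(t)}(\Gamma u)\big]\,dt,$$

where $\dot x=A(t)x+B(t)u$ and $x(0)=\xi$. The matrices $A,B$ are bounded and measurable, $D,\Gamma$ are constant, and $U(t)$ is a measurable family of closed convex sets. We assume the following.

(H1) $L$ is measurable in $t$ and $C^2$ in $(x,u)$, with bounded Hessian. Also $L(\cdot,0,0)\in L^1$ and $L'(\cdot,0,0)\in L^2$.

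(H2) The matrix $\binom{DB(t)}{\Gamma}$ has a bounded measurable right inverse $W(t)$.

(H3) $G(0,D\xi)<0$.

Condition (H2) says that the output $Dx$ has order one and can be steered independently of $\Gamma u$. Either block may be absent. The classical Bolza functional is the case $A=0$, $B=D=I$, without $\Gamma$.

Fix $\bar u$ of finite cost, with trajectory $\bar x$. Suppose that $D\bar x$ and a multiplier $\mu$ satisfy the hypotheses of Theorem 3. Let $\omega\in L^2$ satisfy $\omega(t)\in N_{U(t)}(\Gamma\bar u(t))$ a.e. Assume that for almost all $t$ the function $\Psi_{U(t)}$ has a second epi-derivative $\Upsilon_t$ at $\Gamma\bar u(t)$ relative to $\omega(t)$. This is true for the convex, fully amenable control sets of [11].

For $v\in L^2$, let $y$ solve $\dot y=Ay+Bv$ with $y(0)=0$, and define

$$\ell(v)=\int_0^T(L_xy+L_uv+\omega\Gamma v)\,dt+\langle\mu,Dy\rangle.$$

Derivatives of $L$ are evaluated along $(\bar x,\bar u)$.

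**Theorem 6.** *Under these assumptions, $\mathcal J$ is twice epi-differentiable at $\bar u$ relative to $\ell$, and*

$$\mathcal J''(v)=\int_0^T\big[(y,v)^TL''(t)(y,v)+\Upsilon_t(\Gamma v)\big]\,dt+\mathcal I''(Dy).\tag{16}$$

*If $L$ is convex in $u$, this holds in Mosco's sense.*

*Proof.* The second difference quotient is a sum of three terms. Let $v_h$ be bounded in $L^2$, with corresponding arcs $y_h$.

The term coming from $L$ is $\int(y_h,v_h)^TH_h(y_h,v_h)\,dt$, where $H_h$ is an averaged Hessian. The matrices $H_h$ are bounded and converge in measure to $L''$. So this term converges to the quadratic part of (16) when $v_h\to v$ strongly.

If $v_h\rightharpoonup v$, then $y_h\to y$ uniformly. When $L$ is convex in $u$, we also have $(H_h)_{uu}^{1/2}v_h\rightharpoonup L_{uu}^{1/2}v$. This gives the lower inequality for weakly convergent sequences.

The state term is covered by Theorem 3. For the control constraint we use Do's theorem [7]: a convex integral functional on $L^2$ whose integrand is twice epi-differentiable almost everywhere at the given pair is twice epi-differentiable in Mosco's sense, and its second epi-derivative is the integral of the pointwise ones. Adding the three lower inequalities proves (i).

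For (ii), take recovery sequences $\eta_h\to Dy$ in $H^1$ and $\zeta_h\to\Gamma v$ in $L^2$. By (H3) we may take $\eta_h(0)=0$. Given $\eta$ with $\eta(0)=0$ and $\zeta\in L^2$, the feedback

$$v=W(t)\binom{\dot\eta-DAy}{\zeta}$$

produces $Dy=\eta$ and $\Gamma v=\zeta$. Thus $v\mapsto(Dy,\Gamma v)$ has a bounded right inverse. There are therefore $v_h\to v$ that produce both $\eta_h$ and $\zeta_h$, and they form a recovery sequence. $\square$

## 5. OPTIMAL CONTROL PROBLEMS

Consider the free endpoint problem of minimizing $\mathcal J$ over $L^2$. We call $\bar u$ an *extremal* if the multipliers above satisfy $\ell=0$. This is the usual first-order condition, with the adjoint arc eliminated.

**Theorem 7.** *Let $\bar u$ be an extremal satisfying the assumptions of Section 4.*

(a) *If $\bar u$ is a local minimizer in $L^2$, then $\mathcal J''(v)\ge0$ for all $v$.*

(b) *Suppose $L_{uu}\ge\alpha I$ everywhere, for some $\alpha>0$. Then $\mathcal J''(v)>0$ for all $v\ne0$ if and only if there is $c>0$ such that*

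$$\mathcal J(u)\ge\mathcal J(\bar u)+c\|u-\bar u\|_2^2$$

*for all $u$ near $\bar u$ in $L^2$.*

*Proof.* Once (16) is known the argument is standard; compare [5]. Recovery sequences give (a). They also show that quadratic growth implies $\mathcal J''(v)\ge2c\|v\|_2^2$.

Suppose $\mathcal J''$ is positive away from $0$ and growth fails. Then there are $h\downarrow0$ and unit vectors $v_h\rightharpoonup v$ whose second difference quotients have nonpositive upper limit. Theorem 6 gives $\mathcal J''(v)\le0$, so $v=0$ and $y_h\to0$ uniformly. The term coming from $L$ now has lower limit at least $\alpha$. The other two terms have nonnegative lower limits, a contradiction. $\square$

*Remark.* Suppose $D=I$ and no state constraint is active at $T$. The last assertion of Theorem 3 then gives Theorems 6 and 7 with both endpoints fixed. One simply adds the condition $y(T)=0$.

For polyhedral problems with constant coefficients, the regularity of the arc need not be assumed.

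**Corollary 8.** *Let $A,B,D$ and $Q\ge0$ be constant matrices, with $DB$ onto. Let $g$ be a polyhedral convex function, possibly taking the value $+\infty$, which is finite and affine near $D\xi$. Let $u(\xi)$ minimize*

$$\int_0^T\big[\tfrac12|u|^2+\tfrac12x^TQx+g(Dx)\big]\,dt,\qquad\dot x=Ax+Bu,\quad x(0)=\xi.$$

*Then for every $\eta$, the quotient $(u(\xi+h\eta)-u(\xi))/h$ converges in $L^2$ as $h\downarrow0$. Its limit is the unique minimizer of*

$$\int_0^T\big(|v|^2+y^TQy\big)\,dt+\mathcal I''(Dy),\qquad\dot y=Ay+Bv,\quad y(0)=\eta.\tag{17}$$

*Proof.* The domain of $g$ has interior, so (CQ) holds everywhere on it. The functional $\mathcal I$ is continuous on $C[0,T]$ at the constant arc $D\xi$, which is an attainable output. Its subgradients on $C[0,T]$ are the multipliers of Section 3, by [13]. The convex chain rule therefore gives a multiplier with $\ell=0$.

Consequently $u(\xi)=B^Tp$ for an adjoint arc $p$ of bounded variation. The optimal trajectory is thus Lipschitz and has one-sided derivatives everywhere, so every time is rigid.

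The quotient $v_h$ minimizes the functional $E_h$ obtained from (17) by replacing $\mathcal I''$ with $\mathcal I_h$. Since $g$ is affine near $D\xi$, initial values of recovery sequences can be adjusted at no cost. As in Theorem 6, the $E_h$ converge in Mosco's sense to (17). That functional is finite when $Dy$ is supported near $0$.

Let $v_h^*$ be a recovery sequence for its minimizer. Strong convexity gives

$$\|v_h^*-v_h\|_2^2\le E_h(v_h^*)-E_h(v_h).$$

The $v_h$ are bounded, so the weak lower inequality shows that the right side tends to zero. $\square$

Our last result concerns nonsmooth terms of higher order. Consider two triple integrators:

$$\begin{aligned}\text{minimize}\quad&\int_0^1\big[\tfrac12u_1^2+\tfrac12u_2^2+|z_1'|+(z_1-z_2)_+\big]\,dt\\ \text{subject to}\quad&z_1'''=u_1,\qquad z_2'''=u_2,\\&z_1(0)=z_1'(0)=z_1''(0)=z_2(0)=z_2'(0)=0,\\&(z_1,z_1',z_1'',z_2,z_2',z_2'')(1)=\xi.\end{aligned}\tag{18}$$

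Primes now denote time derivatives. The system is controllable, and the integrand is finite, convex and piecewise linear-quadratic. By strong convexity there is a unique solution for each $\xi\in\mathbb R^6$.

**Theorem 9.** *There is $\xi\in\mathbb R^6$ with the following properties.*

(a) *The objective of (18), on the feasible affine subspace of $H^3\times H^3$, is not twice epi-differentiable at its minimizer relative to $0$.*

(b) *The solution is not directionally differentiable with respect to $\xi$, even in the weak topology of $L^2$.*

*Proof.* We first construct a self-similar solution of $x^{(4)}=-\operatorname{sgn}x$, of the kind found by Berkovitz and Pollard [2]. For $0<r<1$, let $w=(-1)^k$ on $(r^{k+1},r^k)$, $k\in\mathbb Z$, and put

$$x(t)=-\frac16\int_0^t(t-\theta)^3w(\theta)\,d\theta.$$

Then $x^{(4)}=-w$ and $x(rt)=-r^4x(t)$. With $m_j=(1-r^j)/(1+r^j)$, summing geometric series gives

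$$-6x(1)=m_1-\tfrac32m_2+m_3-\tfrac14m_4.$$

This equals $\frac14$ at $r=0$. At $r=\frac12$ it equals $\frac13-\frac9{10}+\frac79-\frac{15}{68}<0$. Choose $r\in(0,\frac12)$ with $x(1)=0$.

The zero at $1$ is simple, and there is none in $(r,1)$. Otherwise self-similarity and Rolle's theorem would give $x'''$ at least $2k-3$ zeros in $[r^k,1]$ for every $k$. But $x'''$ has at most $k$ zeros there.

The function $x'x'''-\frac12(x'')^2+wx$ is continuous, is constant between the zeros of $x$, and tends to $0$ as $t\downarrow0$. It therefore vanishes identically, and $x'(1)x'''(1)\ge0$. Since $x'''(1)=-m_1<0$, we get $x'(1)<0$. Hence $x>0$ on $(r,1)$, and $w=\operatorname{sgn}x$ a.e.

Put $\bar z_1(t)=\int_0^tx$ and $\bar z_2(t)=t^5$, and let $\xi$ be their data at $t=1$. Write $s=\bar z_2-\bar z_1$. Consider the arcs

$$z_1=\bar z_1+h\alpha,\qquad z_2=\bar z_2-h\beta,$$

where $(\alpha,\beta)$ satisfies the homogeneous boundary conditions of (18), except that $\beta(1)$ is arbitrary. Integration by parts shows that their cost exceeds that of $(\bar z_1,\bar z_2)$ by $-120h\beta(1)+h^2E_h(\alpha,\beta)$, where

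$$E_h(\alpha,\beta)=\tfrac12\|\alpha'''\|_2^2+\tfrac12\|\beta'''\|_2^2+P_h(\alpha)+h^{-2}\int_0^1\big(h(\alpha+\beta)-s\big)_+dt,$$

$$P_h(\alpha)=h^{-2}\int_0^1\big(|x+h\alpha'|-|x|-hw\alpha'\big)\,dt\ge0.$$

We have used $s\ge0$, which follows from $|\bar z_1|\le t^5/120$. Taking $\beta(1)=0$ shows that $(\bar z_1,\bar z_2)$ solves (18).

Define the convex function

$$\Omega(h)=\int_0^\infty\big(ht^2-s(t)\big)_+dt,\qquad h\in\mathbb R.$$

From $s(r^2t)=r^{10}s(t)$ we get $\Omega(r^6h)=r^{12}\Omega(h)$. Since also $|\bar z_1'|\le t^4/24$, the function $s(t)/t^2$ is strictly increasing. So $\Omega$ is $C^1$, and for $h>0$

$$\Omega'(h)=\tau^3/3,\qquad\text{where } s(\tau)/\tau^2=h.$$

If $\Omega'(h)/h$ were constant on $(0,\infty)$, then $s$, and hence $\bar z_1$, would be a multiple of $t^5$. This is impossible because $x$ changes sign. Thus neither $\Omega'(h)/h$ nor $\Omega(h)/h^2$ is constant.

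Let $(\alpha,\beta)$ range over a bounded set in $H^3\times H^3$, and put $c=\beta''(0)/2$. Then $|\alpha+\beta-ct^2|\le Ct^{5/2}$. The last integrand in $E_h$ and the integrand of $\Omega(hc)$ both vanish unless $t\le Ch^{1/3}$. Therefore

$$h^{-2}\int_0^1\big(h(\alpha+\beta)-s\big)_+dt=h^{-2}\Omega(hc)+O(h^{1/6}).\tag{19}$$

Along a sequence $h=h_0r^{6k}$, the main term is the fixed function $h_0^{-2}\Omega(h_0c)$.

To prove (a), take $\alpha=0$ and $\beta=e:=t^2(1-t)^3$, for which $c=1$ and $\|e'''\|_2^2=36$. We have $P_h\ge0=P_h(0)$. By (19), the lower and upper epi-limits of $E_h$ at $(0,e)$ along $h=h_0r^{6k}$ both equal $18+h_0^{-2}\Omega(h_0)$. This depends on $h_0$, which proves (a).

To prove (b), decrease the prescribed value of $z_2(1)$ by $h$. The new solution corresponds to the minimizer $(\alpha_h,\beta_h)$ of $E_h$ subject to $\beta(1)=1$. Comparison with a fixed pair shows that these minimizers are bounded in $H^3\times H^3$.

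For given $c$, the least value $q(c)$ of $\frac12\|\beta'''\|_2^2$ is attained by the quintic $10t^3-15t^4+6t^5+ce$. This gives

$$q(c)=\text{const}+18\big(c-\tfrac{10}3\big)^2.$$

Suppose the minimizers converge weakly in $L^2$ as $h\downarrow0$. Then they converge weakly in $H^3$, so $\beta_h''(0)/2$ tends to some number $c^*$. By (19), $c^*$ minimizes $q(c)+h_0^{-2}\Omega(h_0c)$ for every $h_0>0$. Hence

$$36\big(c^*-\tfrac{10}3\big)+h_0^{-1}\Omega'(h_0c^*)=0\qquad\text{for all }h_0>0.$$

Since $\Omega'$ vanishes on $(-\infty,0]$, we must have $c^*>0$. Then $\Omega'(h)/h$ is constant on $(0,\infty)$, a contradiction. $\square$

## REFERENCES

1. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
2. L. D. Berkovitz and H. Pollard, *A non-classical variational problem arising from an optimal filter problem*, Arch. Rational Mech. Anal. **26** (1967), 281–304.
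3. J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 561–598.
4. C. Christof and C. Meyer, *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*, Set-Valued Var. Anal. **27** (2019), 469–502.
5. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018), 2097–2130.
6. C. Clason, V. H. Nhu and A. Rösch, *Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions*, arXiv:2203.16865.
7. C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc. **334** (1992), 281–301.
8. A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan **29** (1977), 615–631.
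9. H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming **41** (1988), 73–96.
10. A. B. Levy, *Second-order epi-derivatives of integral functionals*, Set-Valued Anal. **1** (1993), 379–392.
11. P. D. Loewen and H. H. Zheng, *Epi-derivatives of integral functionals with applications*, Trans. Amer. Math. Soc. **347** (1995), 443–459.
12. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.
13. R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math. **39** (1971), 439–469.
14. R. T. Rockafellar, *First- and second-order epi-differentiability in nonlinear programming*, Trans. Amer. Math. Soc. **307** (1988), 75–108.
15. R. T. Rockafellar and R. J-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.
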